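# When Is the Monotone and Cash-Invariant Hull Closed?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Filipović and Kupper proved that the closure of the monotone and cash-invariant hull of a function $f$ is the greatest closed convex minorant of $f$ with these two properties. We study when the closure can be omitted. On an ordered Banach space with a numeraire, we consider all closed convex $f$ which are finite on a given convex set (an increasing countable union of bounded closed convex sets) and whose conjugates are finite on a given set containing a pricing functional. We find a necessary and sufficient condition for all their hulls to be closed at a given point, and we apply it to Banach lattices and atomless $L^p$ spaces. For law-invariant closed convex $f$ on atomless $L^p$, $p<\infty$, we compute both the hull and its closure by truncation.

**Key words:** duality gap, infimal convolution, law invariance, monotone and cash-invariant hulls, qualification conditions, weak compactness.

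## 1 Introduction

A risk functional which lacks monotonicity or cash-invariance can be repaired. Let $E$ be a locally convex space with a closed convex cone $\mathcal P$ and a numeraire $\Pi$. Filipović and Kupper [8] assign to a proper function $f$ the hull

$$f_{\mathcal P,\Pi}(X)=\inf\{f(Y)-\lambda\mid X-Y-\lambda\Pi\in\mathcal P\}.\tag{1}$$

Their main theorem [8, Theorem 4.6] identifies the greatest closed convex $\mathcal P$-monotone and $\Pi$-invariant minorant of $f$ as

$$\operatorname{cl}(f_{\mathcal P,\Pi})(X)=\sup_{\mu\in\mathcal C}\big(\langle\mu,X\rangle-f^*(\mu)\big),\qquad \mathcal C:=\{\mu\in\mathcal P^\circ\mid\langle\mu,\Pi\rangle=-1\}.\tag{2}$$

The value (1) is what a company can achieve by transfers, and (2) is the outcome of a stress test. The two may differ even if $f$ is closed and convex.

For such $f$ on a Banach space there are two classical reasons for equality, see [2, 18]. The first is

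$$X\in\operatorname{int}(\operatorname{dom}f+\mathcal P+\mathbb R\Pi).\tag{P}$$

The second is reflexivity of $E$ together with

$$0\in\operatorname{int}(\operatorname{dom}f^*-\mathcal C).\tag{D}$$

Both remain valid when $\operatorname{dom}f$ and $\operatorname{dom}f^*$ are enlarged. Assuming that $\operatorname{dom}f^*$ meets $\mathcal C$, which just says that (2) is not $-\infty$, we find the weakest sufficient condition with this stability property. It asks for weak compactness only along certain sequences of transfers, which we call marginal. It can hold when neither classical reason applies. Its necessity concerns the class of all functions with larger domains: a single function may violate it and still have a closed hull. Law-invariant functions show how this can happen, and for them we obtain explicit formulas for (1) and (2).

The closest earlier work is by Boţ and Frătean [5], who noted that equality of (1) and (2) needs a qualification and gave sufficient conditions of generalized interior point type. Gao, Leung and Xanthos [10, Theorem 3.2] give a sufficient growth condition for $\mathcal P=\{0\}$, which also covers star-shaped functions and other modes of convergence. Černý, Ruf and Schweizer [6] prove the dual formula for cash-invariant hulls of expected utilities. In general convex duality, equivalent descriptions of a zero gap through approximate subdifferentials are given in [4], and Ernst and Théra [7] prove a converse to the interior point condition for the conjugate sum formula with dual attainment. For law-invariant functions which are already cash-invariant, closedness and attainment follow from Filipović and Svindland [9]. Truncation is known to give the monotone hull of mean-variance preferences [16] and of their power analogues [6]. We are not aware of an earlier necessary and sufficient condition of the kind proved here.

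Section 2 fixes the setting and Section 3 introduces marginal sequences. The main results are in Section 4. Section 5 treats Banach lattices, $L^p$ spaces and a cone outside the classical theory, and Section 6 comments on regulation. The longer proofs are in the appendix.

## 2 Ingredients

We use the notation of [8]. In particular, $\delta(\cdot\mid A)$ and $\delta^*(\cdot\mid A)$ are the indicator and support functions of $A$, and $\square$ is infimal convolution. Unless stated otherwise, the following objects are given.

- A real Banach space $E$ with dual $E^*$. We write $\Gamma(E)$ for the proper closed convex functions on $E$.

- A closed convex cone $\mathcal P\subset E$ with polar $\mathcal P^\circ=\{\mu\mid\mu\le0\text{ on }\mathcal P\}$, and a numeraire $\Pi$, such that the set $\mathcal C$ of *pricing functionals* in (2) is not empty.

  *Facts:* By [8, Theorem 4.9], which is valid on every locally convex space,
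  $$\rho(Z):=\delta^*(Z\mid\mathcal C)=\inf\{\lambda\mid Z+\lambda\Pi\in\mathcal P\},\qquad f_{\mathcal P,\Pi}=f\,\square\,\rho.\tag{3}$$
  Thus $\operatorname{dom}\rho=\mathcal P+\mathbb R\Pi$ and $\rho^*=\delta(\cdot\mid\mathcal C)$.

- A *kernel* $g\in\Gamma(E)$.

  *Examples:* The kernel $g=\rho$ gives the hull (1). The kernel $g=\delta(\cdot\mid\mathcal P)$ gives the monotone hull $f_{\mathcal P}=f\square g$.

- The union $M$ of an increasing sequence of bounded closed convex sets $M_j\subset E$.

  *Examples:* $M=\emptyset$, or $M=\operatorname{dom}f$ for some $f\in\Gamma(E)$, with $M_j=\{Y\mid\|Y\|\le j,\ f(Y)\le j\}$.

- A set $Q\subset E^*$ which meets $\operatorname{dom}g^*$. We put
  $$\Gamma(M,Q):=\{f\in\Gamma(E)\mid M\subset\operatorname{dom}f,\ Q\subset\operatorname{dom}f^*\}.$$

  *Facts:* This class contains $\|\cdot\|^2$. For each of its members, $f\square g$ has a continuous affine minorant, so its closure is its lower semicontinuous envelope.

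A function is *closed at $X$* if it agrees with its closure at $X$.

## 3 Marginal Sequences

Very steep affine minorants of $g$ describe the edge of its domain, even when the domain has no supporting hyperplane. Marginal sequences are those which approach this edge.

**Definition 3.1.**

(i) A *horizon sequence* consists of continuous affine functions $\ell_n=\langle\mu_n,\cdot\rangle+\alpha_n$ such that $\|\mu_n\|\to1$ and $t_n\ell_n\le g$ for some positive $t_n\to\infty$. It *separates $M$ at $X$* if

$$\liminf_n\ \inf_{Y\in M_j}\ell_n(X-Y)\ge0\qquad\forall j.\tag{4}$$

(ii) A sequence $(Z_k)\subset E$ is *marginal for $(M,X)$* if there are a horizon sequence separating $M$ at $X$ and numbers $\varepsilon_n\downarrow0$ such that

$$\ell_n(Z_k)\ge-\varepsilon_k-\varepsilon_n(1+\|Z_k\|)\qquad\forall n,k.\tag{5}$$

(iii) A sequence $(Z_k)$ is *$Q$-bounded* if $\sup_k\big(g(Z_k)-\langle q,Z_k\rangle\big)<\infty$ for every $q\in Q$.

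Properties (4) and (5) pass to subsequences in $n$ and in $k$. After a change of $(\varepsilon_n)$, they also survive if $\ell_n$ is increased, or is perturbed by a term bounded by $o(1)(1+\|\cdot\|)$. The role of $Q$-boundedness comes from Fenchel's inequality, which gives

$$g(Z)-\langle q,Z\rangle\le f(Y)+g(Z)+f^*(q)-\langle q,Y+Z\rangle.\tag{6}$$

Separating sequences exist whenever the interior point condition fails. This is proved in Section B.

**Lemma 3.2.** *Let $f\in\Gamma(M,Q)$ and $X\notin\operatorname{int}(\operatorname{dom}f+\operatorname{dom}g)$. Then there are a horizon sequence separating $M$ at $X$ and $\varepsilon_n\downarrow0$ such that*

$$\ell_n(X-Y)\ge-\varepsilon_n\big(1+\|Y\|+f(Y)^+\big)\qquad\forall n,\ \forall Y\in\operatorname{dom}f.$$

For the kernel $\rho$, the definition can be phrased in terms of $\mathcal P$ and $\Pi$.

**Lemma 3.3.** *Let $g=\rho$. Neither the existence of separating sequences nor the class of marginal sequences changes if horizon sequences are replaced by linear functionals $\ell_n=\mu_n$ with*

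$$\mu_n\in\mathcal P^\circ,\qquad\|\mu_n\|=1,\qquad\langle\mu_n,\Pi\rangle\to0.\tag{7}$$

*Proof.* The inequality $t_n\ell_n\le\rho$ means that $t_n\mu_n\in\mathcal C$ and $\alpha_n\le0$. We may thus increase $\ell_n$ to $\mu_n$ and normalize, which gives (7).

Conversely, assume (7) and fix $\nu\in\mathcal C$. Then $\mu_n':=\mu_n+(|\langle\mu_n,\Pi\rangle|+1/n)\nu$ is a horizon sequence, with $t_n=-1/\langle\mu_n',\Pi\rangle$, and $\|\mu_n'-\mu_n\|\to0$. $\square$

## 4 Closed $\mathcal P$-Monotone and $\Pi$-Invariant Hulls

We state the first main result for a general kernel, since this also covers weak* topologies. Its proof is in Section C.

**Theorem 4.1.** *Let $E,g,M,Q$ be as in Section 2 and let $X\in E$. The following are equivalent:*

*(i) $f\square g$ is closed at $X$ for every $f\in\Gamma(M,Q)$;*

*(ii) every $Q$-bounded sequence which is marginal for $(M,X)$ has a weakly convergent subsequence.*

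*If these conditions hold and $f\in\Gamma(M,Q)$, then $f\square g$ is finite and continuous at $X$, or the infimum defining $f\square g(X)$ is attained. If they fail, the gap $f\square g(X)-\operatorname{cl}(f\square g)(X)$ exceeds any given number for some $f\in\Gamma(M,Q)$.*

Let $f$ be proper closed convex. We call its hull *stably closed at $X$* if $h_{\mathcal P,\Pi}$ is closed at $X$ for every proper closed convex $h$ with $\operatorname{dom}h\supset\operatorname{dom}f$ and $\operatorname{dom}h^*\supset\operatorname{dom}f^*$. Theorem 4.1 and Lemma 3.3 give the following sharpening of [8, Theorem 4.6].

**Corollary 4.2.** *Let $f\in\Gamma(E)$ with $\operatorname{dom}f^*\cap\mathcal C\ne\emptyset$. Its hull is stably closed at $X$ if and only if every sequence $(Z_k)$ with the following two properties has a weakly convergent subsequence:*

*(a) $\sup_k\sup_{\nu\in\mathcal C}\langle\nu-q,Z_k\rangle<\infty$ for all $q\in\operatorname{dom}f^*$;*

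*(b) some sequence $\ell_n=\mu_n$ as in (7) satisfies (4), for $M=\operatorname{dom}f$, and (5).*

*If this holds for all $X$, then $f_{\mathcal P,\Pi}$ itself is the greatest closed convex $\mathcal P$-monotone and $\Pi$-invariant minorant of $f$.*

Taking $M=\emptyset$, we can classify the pairs $(\mathcal P,\Pi)$ for which the closure is superfluous.

**Corollary 4.3.** *The hull of every $f\in\Gamma(E)$ with $\operatorname{dom}f^*\cap\mathcal C\neq\emptyset$ is closed if and only if $\mathcal P+\mathbb R\Pi=E$.*

*Proof.* Sufficiency follows from Lemma A.2. If $\mathcal P+\mathbb R\Pi\ne E$, then (3) shows that there are $\nu_n\in\mathcal C$ with $\|\nu_n\|\to\infty$. The sequence $Z_k=-k\Pi$ is $\mathcal C$-bounded, and it is marginal with $\ell_n=\nu_n/\|\nu_n\|$. Apply Theorem 4.1 with $M=\emptyset$ and $Q=\mathcal C$. $\square$

Under (D) the answer is a double limit condition, reminiscent of Grothendieck's compactness criterion [11].

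**Corollary 4.4.** *The following are equivalent:*

*(i) $f_{\mathcal P,\Pi}$ is closed for every $f\in\Gamma(E)$ satisfying (D);*

*(ii) $f_{\mathcal P,\Pi}$ is closed for every $f\in\Gamma(E)$ with $\operatorname{dom}f^*=E^*$;*

*(iii) a bounded sequence $(Z_k)\subset\mathcal P$ has a weakly convergent subsequence whenever $\lim_{n,k\to\infty}\langle\mu_n,Z_k\rangle=0$ for some $(\mu_n)$ as in (7).*

*Proof.* It suffices to show that (iii) is equivalent to Theorem 4.1(ii) for $g=\rho$, $M=\emptyset$ and any $Q$ with $0\in\operatorname{int}(Q-\mathcal C)$.

If $(Z_k)$ is $Q$-bounded, then $\langle\nu-q,Z_k\rangle$ is bounded above for all $\nu\in\mathcal C$ and $q\in Q$. By uniform boundedness, $(Z_k)$ is bounded, and then so is $(\rho(Z_k))$. Replacing $Z_k$ by $Z_k+\rho(Z_k)\Pi\in\mathcal P$ affects neither marginality nor the existence of a weakly convergent subsequence.

Conversely, every bounded sequence in $\mathcal P$ is $Q$-bounded. For such a sequence $\langle\mu_n,Z_k\rangle\le0$, so (5) holds for some $(\varepsilon_n)$ exactly when the double limit is zero. $\square$

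### 4.1 The Case of a Weak* Topology

In this subsection, $E=F^*$ for a Banach space $F$, and $E$ carries the topology $\sigma(E,F)$. Closedness of $\mathcal P$ and of functions refers to this topology, and $\mathcal C\subset F$.

**Corollary 4.5.** *Let $f$ be proper closed convex with $f_{\mathcal P,\Pi}(X)<\infty$. Its hull is stably closed at $X$ if and only if Theorem 4.1(ii) holds on $F$, at the point $0$, for*

$$g(\mu)=\delta(-\mu\mid\mathcal C)+\langle\mu,X\rangle,\qquad M=\operatorname{dom}f^*,\qquad Q=\operatorname{dom}f.$$

*Proof.* We have $g^*=\rho(X-\cdot)$, so $Q$ meets $\operatorname{dom}g^*$. Conjugation maps the functions $h$ in the definition of stable closedness onto $\Gamma(M,Q)$. By (2) and (3),

$$h^*\square g(0)=-\operatorname{cl}(h_{\mathcal P,\Pi})(X),\qquad\operatorname{cl}(h^*\square g)(0)=(h+g^*)^*(0)=-h_{\mathcal P,\Pi}(X).$$

The claim now follows from Theorem 4.1. $\square$

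### 4.2 The Case of a Law-Invariant Function

Let $E=L^p$, $1\le p<\infty$, over an atomless probability space, with $\mathcal P=L^p_+$. Under law invariance, the optimization over $Y$ in (1) reduces to the choice of one number. Our second main result is proved in Section D.

**Theorem 4.6.** *Let $f\in\Gamma(L^p)$ be law-invariant and put $u(m):=f(m)+m$ for $m\in\mathbb R$. Let $c$ range over $(-\infty,\infty]$, and let $a,\lambda$ range over $\mathbb R$.*

*(i) For every $X$ and every numeraire $\Pi$,*

$$f_{\mathcal P}(X)=\inf_cf(X\wedge c),\qquad f_{\mathcal P,\Pi}(X)=\inf_{c,\lambda}\big(f((X-\lambda\Pi)\wedge c)-\lambda\big).$$

*(ii) The greatest closed convex monotone and cash-invariant minorant of $f$ is*

$$\operatorname{cl}(f_{\mathcal P,1})(X)=\sup_a\ \inf_{c,\lambda}\big(f\big(((X\vee a)\wedge c)-\lambda\big)-\lambda\big).\tag{8}$$

*It equals $f_{\mathcal P,1}(X)$ whenever $X$ is bounded below.*

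*(iii) If $u$ is constant, or if $u(m)\to\infty$ as $|m|\to\infty$, then $f_{\mathcal P,1}$ is closed and its infimum in (i) is attained. Every other $u\in\Gamma(\mathbb R)$ arises from a law-invariant $f\in\Gamma(L^p)$ for which $f_{\mathcal P,1}$ is not closed.*

## 5 Examples

### 5.1 Banach Lattices

**Proposition 5.1.** *Let $E$ be a Banach lattice, $\mathcal P=E_+$ and $\Pi\in E_+\setminus\{0\}$. The conditions of Corollary 4.4 hold if and only if $E$ is reflexive or $\Pi$ is an order unit.*

*Proof.* Sufficiency follows from Corollaries 4.4(iii) and 4.3.

Suppose that the conditions hold and that $E$ is not reflexive. By Lozanovsky's theorem [1, Theorem 4.71], $E$ contains a lattice copy of $\ell^1$ or $c_0$. Take the unit vectors of $\ell^1$, or the partial sums of those of $c_0$, separately over the odd and the even indices. This gives bounded positive sequences $(Z_k^1)$ and $(Z_k^2)$ without weakly convergent subsequences. Their closed convex hulls $S^1,S^2$ satisfy $U^1\wedge U^2=0$ for all $U^i\in S^i$.

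If $0\notin\operatorname{int}(\mathcal P+\mathbb R\Pi-S^i)$, then Lemma 3.2 for $f=\delta(\cdot\mid-S^i)$ shows that $(Z^i_k)$ is marginal for $(\emptyset,0)$. This contradicts Theorem 4.1 with $Q=E^*$. Hence, for every $W$ of small norm, there are $\lambda$ and $U^i\in S^i$ with $W\le\lambda\Pi+U^i$ for $i=1,2$. Then $W\le\lambda\Pi+U^1\wedge U^2=\lambda\Pi$, so $\Pi$ is an order unit. $\square$

### 5.2 $L^p$ Spaces

Let the probability space be atomless, $\mathcal P=L^p_+$ and $\Pi=1$. On $L^\infty$ we use $\sigma(L^\infty,L^1)$, the norm topology being covered by Corollary 4.3. The interior in (D) always refers to the norm.

**Proposition 5.2.** *Let $f$ be proper closed convex on $L^p$ with $\operatorname{dom}f^*\cap\mathcal C\ne\emptyset$. Its hull is stably closed at $X$*

- *for $p=1$, if and only if (P) holds;*
- *for $1<p<\infty$, if and only if (P) or (D) holds;*
- *for $p=\infty$, if and only if (D) holds.*

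*Proof.* Sufficiency follows from Lemma A.2, Corollary 4.4 and, for $p=\infty$, Lemma A.2 applied to $h^*\square g$ in Corollary 4.5. For necessity, fix $\nu_0\in\operatorname{dom}f^*\cap\mathcal C$.

If $p<\infty$ and (P) fails, we take $g=\rho$, $M=\operatorname{dom}f$ and $Q=\operatorname{dom}f^*$. Lemmas 3.2 and 3.3 give $(\mu_n)$ as in (7) which separates $M$ at $X$. Here (7) implies $\mathbb E|\mu_n|\to0$.

*The case $p=1$.* By Egorov's theorem, a subsequence of $(\mu_n)$ tends to zero uniformly on an event $A$ of positive probability. Choose disjoint events $A_k\subset A$ of positive probability, and put $Z_k=1_{A_k}/\mathbb P[A_k]$. This sequence is $Q$-bounded and marginal, and it has no weakly convergent subsequence.

*The case $1<p<\infty$.* Suppose that (D) fails as well. We first show that some $Q$-bounded sequence is unbounded. Put

$$H(Y,Z)=f(Y)+\rho(Z)-\langle\nu_0,Y+Z\rangle,$$

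which is bounded below. If all $Q$-bounded sequences were bounded, then (6) would show that the convex function $H(Y,Z)+\|Y+Z\|$ has bounded sublevel sets. It would therefore majorize $\theta\|Y\|-b$ for some $\theta>0$ and $b\in\mathbb R$. For $\|\phi\|\le\theta$ we would get

$$H(Y,Z)-\langle\phi,Y\rangle+b\ge-\|Y+Z\|.$$

By the sandwich theorem, a continuous affine function lies between the two sides. It is bounded below on $\{Y+Z=0\}$, so it has the form $\langle\xi,Y+Z\rangle+\beta$. Thus $\nu_0+\xi+\phi\in\operatorname{dom}f^*$ and $\nu_0+\xi\in\mathcal C$. This gives (D), a contradiction.

Hence there is a $Q$-bounded sequence with $\|Z_k\|\to\infty$. We may assume that $U_k=Z_k/(1+\|Z_k\|)$ converges weakly to some $U$. Since $\mu_n\to0$ weakly, we can choose increasing indices $n_i$ and $k_i$ alternately such that

$$|\langle\mu_{n_i},V\rangle|<1/i\ \text{ for }V\in\{U,U_{k_1},\dots,U_{k_{i-1}}\},\qquad|\langle\mu_{n_j},U_{k_i}\rangle|<1/j\ \text{ for }j\le i.$$

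Then $(Z_{k_i})$ is marginal and has no weakly convergent subsequence.

*The case $p=\infty$.* Suppose that (D) fails, and take $g,M,Q$ from Corollary 4.5. Lemma 3.2 gives a horizon sequence on $L^1$ which separates $M$ at $0$. On the set $-\mathcal C$ of probability densities we can write $\ell_n(Z)=\mathbb E[\xi_nZ]$ with $\xi_n\in L^\infty$, and $t_n\ell_n\le g$ gives $\xi_n\le X/t_n$.

For $Z_0=-\nu_0$, (4) gives $\liminf_n\mathbb E[\xi_nZ_0]\ge0$. Therefore $\mathbb E[|\xi_n|Z_0]\to0$. A subsequence of $(\xi_n)$ thus tends to zero uniformly on an event of positive probability, and we finish as for $p=1$. $\square$

### 5.3 A Cone with Neither Interior Points nor Compactness

Let $E=c_0\times\mathbb R$ with the maximum norm, let $\Pi=(0,1)$, and let

$$\mathcal P=\{(x,s)\mid x\ge0,\ s\ge0,\ x_j^2\le sx_i\ \text{ for all }i\le j\}.$$

This is a closed convex cone, and $(0,-1)\in\mathcal C$. The bounded sequence $(1_{\{1,\dots,k\}},1)$ lies in $\mathcal P$ and has no weakly convergent subsequence. Moreover, if $\operatorname{dom}f\subset(c_0)_+\times\mathbb R$, then (P) fails at every point.

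**Proposition 5.3.** *For this pair $(\mathcal P,\Pi)$, the hull of every $f\in\Gamma(E)$ satisfying (D) is closed.*

*Proof.* Let $Z_k=(x^k,s_k)$ and $\mu_n=(\xi_n,\sigma_n)$ be as in Corollary 4.4(iii), with $\|Z_k\|\le b$. Then $\sigma_n\to0$ and $\|\xi_n\|_1\to1$. We may assume that $Z_k$ converges coordinatewise to some $(x,s)\in\ell^\infty\times\mathbb R$.

Suppose that $\inf_ix_i=2d>0$. The entries of $y=x+d\operatorname{sign}(\xi_n)$ lie in $[d,2b]$, so $(y1_{\{1,\dots,N\}},4b^2/d)\in\mathcal P$ for all $N$. Hence

$$\langle\xi_n,x\rangle+d\|\xi_n\|_1+4b^2\sigma_n/d\le0.$$

This gives $\limsup_n\lim_k\langle\mu_n,Z_k\rangle\le-d$, although the double limit is zero.

Thus, for every $\eta>0$, there is an $i$ with $x_i<\eta$. Then $\sup_{j\ge i}x_j^k\le\sqrt{b\eta}$ for large $k$. It follows that $(Z_k)$ converges in norm. $\square$

### 5.4 Deviation Risk Measures

Let $f(X)=\mathbb E[-X]+\alpha\|X-\mathbb E[X]\|_p$ on atomless $L^p$, with $\alpha>0$ and $p<\infty$. In [8, Proposition 5.1], its closed hull is described as a supremum over an infinite-dimensional set of densities. By Theorem 4.6, that supremum equals

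$$\min_{c\in(-\infty,\infty]}\Big(-\mathbb E[X\wedge c]+\alpha\big\|X\wedge c-\mathbb E[X\wedge c]\big\|_p\Big).$$

The same reduction applies to the semi-deviation and mean-$L^p$ risk measures of [8].

## 6 Economic Interpretation

In [8, Section 6], the hull is justified as a capital charge because the company can pass riskless portions of its portfolio to a holding company. This argument supports the value (1). If the hull is not closed at $X$, then (2) grants additional relief which no such transfer can deliver.

Theorem 4.1 tells a regulator who only knows that $f\in\Gamma(M,Q)$ whether this can happen. Transfers which escape every weakly compact set are harmless unless they also approach the edge of what the holding company can accept. If they do, the unsupported relief can be arbitrarily large.

For law-invariant charges, Theorem 4.6 shows that the company need only consider ceding its profits above a fixed level. The closure then makes no difference for any position with bounded losses.

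## A Some Facts from Convex Analysis

We refer to [19] for the following facts. Closed convex functions are weakly lower semicontinuous, and $(f\square g)^*=f^*+g^*$. The closure of a convex function is its biconjugate. It is the lower semicontinuous envelope if there is a continuous affine minorant, and it is identically $-\infty$ otherwise. The *sandwich theorem* states that a continuous affine function can be inserted between a finite continuous concave function and any proper convex majorant of it.

A bounded set is *$\sigma$-convex* if it contains all countable convex combinations of its points. Bounded closed convex sets are $\sigma$-convex. So are the sum of two $\sigma$-convex sets and the convex hull of their union. The next two lemmas are classical, see [13, 18].

**Lemma A.1.** *If $A\subset E$ is bounded and $\sigma$-convex, then $\operatorname{int}\overline A=\operatorname{int}A$.*

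*Proof.* After a translation, let $\overline A$ contain the closed ball of radius $r$ around $0$, and let $\|V_0\|\le r/2$. Choose inductively $A_i\in A$ such that $V_i=2V_{i-1}-A_i$ has norm at most $r/2$. Then $V_0=\sum_i2^{-i}A_i\in A$. $\square$

**Lemma A.2.** *If $f,g\in\Gamma(E)$ and $f\square g>-\infty$, then $f\square g$ is continuous on $\operatorname{int}(\operatorname{dom}f+\operatorname{dom}g)$.*

*Proof.* The domain is the union of the $\sigma$-convex sets $\{f\vee\|\cdot\|\le n\}+\{g\vee\|\cdot\|\le n\}$. If it has an interior point, then so does one of these sets, by Baire's theorem and Lemma A.1. Thus the convex function $f\square g$ is bounded above on a nonempty open set. $\square$

## B Proof of Lemma 3.2

**Normalization.** Fix $q_0\in Q\cap\operatorname{dom}g^*$. Replace

- $g$ by $g-q_0+g^*(q_0)$, and each $f$ by $f(X+\cdot)-q_0$;
- $M_j$ by $M_j-X$, and $Q$ by $Q-q_0$.

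This translates $f\square g$ and adds a continuous affine function to it. Horizon sequences correspond to each other through $\ell_n\mapsto\ell_n-(q_0-g^*(q_0))/t_n$, so the marginal and the $Q$-bounded sequences remain the same. In this section and the next we may therefore assume

$$X=0,\qquad g\ge0,\qquad0\in Q.\tag{9}$$

**Separation.** By (9), $f$ is bounded below, and after adding a constant $f\ge0$. Put $\hat f=f+\|\cdot\|$ and $\hat g=g+\|\cdot\|$. Fix $Y_0\in\operatorname{dom}f$ and $Z_0\in\operatorname{dom}g$, and let $b=1+\hat f(Y_0)+\hat g(Z_0)$. For $n\ge2b$ define

$$F_n=\operatorname{conv}\big(M_n\cup\{\hat f\le n\}\big),\qquad G_n=\{\hat g\le n\}.$$

The set $F_n+G_n$ is bounded, $\sigma$-convex and contained in $\operatorname{dom}f+\operatorname{dom}g$. By Lemma A.1, its closure misses a point of norm at most $1/n$. Hence there is a unit vector $\xi_n\in E^*$ with $\sup_{F_n}\xi_n+\sup_{G_n}\xi_n\le1/n$. The affine function $\kappa_n=\xi_n-\sup_{G_n}\xi_n$ satisfies

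$$\kappa_n\le0\ \text{ on }G_n,\qquad\kappa_n(-Y)\ge-1/n\ \text{ for }Y\in F_n.\tag{10}$$

As $\kappa_n$ is 1-Lipschitz, it follows that $\kappa_n(Z_0)\ge-b$ and $\kappa_n(-Y_0)\le b$.

If $n<\hat g(Z)<\infty$, put $\tau=n/(2\hat g(Z))$. Then $(1-\tau)Z_0+\tau Z\in G_n$, so $\tau\kappa_n(Z)\le b$. Likewise, if $n<\hat f(Y)<\infty$ and $\tau=n/(2\hat f(Y))$, then $\tau\kappa_n(-Y)\ge-1/n-b\ge-2b$. Together with (10), this gives

$$\kappa_n\le\frac{2b}n\,\hat g,\qquad\kappa_n(-Y)\ge-\frac{4b}n\big(1+\hat f(Y)\big)\quad\forall Y.\tag{11}$$

Let $t_n=n/(2b)$. By (11) and the sandwich theorem, there is a continuous affine $\ell_n$ with

$$t_n\kappa_n-\|\cdot\|\le t_n\ell_n\le g.$$

The first inequality forces the linear part of $\ell_n$ to lie within $1/t_n$ of $\xi_n$, so $(\ell_n)$ is a horizon sequence. Combined with (10), the same inequality gives (4). Combined with (11), it gives the asserted estimate with $\varepsilon_n=6b/n$. $\square$

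## C Proof of Theorem 4.1

We assume (9) throughout.

### C.1 Sufficiency of (ii)

Let $f\in\Gamma(M,Q)$. If $0\in\operatorname{int}(\operatorname{dom}f+\operatorname{dom}g)$, then Lemma A.2 applies. Otherwise put $r=\operatorname{cl}(f\square g)(0)$. If $r=\infty$, closedness and attainment are trivial.

If $r<\infty$, choose $Y_k\in\operatorname{dom}f$ and $Z_k\in\operatorname{dom}g$ with

$$Y_k+Z_k\to0,\qquad f(Y_k)+g(Z_k)\to r.$$

By (6), the sequence $(Z_k)$ is $Q$-bounded. The horizon sequence of Lemma 3.2 satisfies

$$\ell_n(Z_k)\ge-\|\mu_n\|\,\|Y_k+Z_k\|-\varepsilon_n\big(1+\|Y_k\|+f(Y_k)^+\big).$$

Since $f(Y_k)^+$ and $\|Y_k\|-\|Z_k\|$ are bounded, $(Z_k)$ is marginal. Along a subsequence we thus have $Z_k\to Z$ and $Y_k\to-Z$ weakly. Hence $f(-Z)+g(Z)\le r$, which proves both closedness and attainment.

### C.2 Necessity of (ii)

Let $(Z_k)$ be $Q$-bounded and marginal, without a weakly convergent subsequence. We move it slightly across the edge of the domain and build $f$ around the result. Using a failure of compactness to defeat separation is an idea going back to Klee [15], and the bounded case of Step 2 is a variant of an argument of James [12].

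Since $g\ge0$, we may assume after passing to a subsequence of $(\ell_n)$ that

$$n\ell_n\le g,\qquad\ell_n(-Y)\ge-1/n\ \text{ for }Y\in M_n.\tag{12}$$

This persists along further subsequences.

**Step 1.** *There are a $Q$-bounded sequence $(Z_k)$ without weakly convergent subsequence, points $V_k$ with $V_k-Z_k\to0$, continuous affine functions $a_n$ and weights $w_k\ge1$ such that*

*(a) $a_n\le g$, and $a_n(-Y)\ge-1$ for $Y\in M_n$;*

*(b) $a_n(V_k)\ge-w_k$ for all $n,k$, and $\lim_na_n(V_k)=\infty$ for all $k$;*

*(c) either $w_k\equiv1$, or $w_k=\langle\phi,Z_k\rangle\to\infty$ for some $\phi\in E^*$.*

*Case 1: $(\mu_n)$ is not weak\* null.* Along a subsequence, $\langle\mu_n,W\rangle\ge1$ for some $W\in E$. The numbers $\ell_n(Z_1)$ are bounded by (5) and (12). By Alaoglu's theorem, $(\ell_n)$ has a pointwise cluster point $\ell=\langle\mu,\cdot\rangle+\alpha$ with $\mu\in E^*$. It satisfies

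$$\langle\mu,W\rangle\ge1,\qquad\ell\le0\text{ on }\operatorname{dom}g,\qquad\ell\ge0\text{ on }-M,\qquad\ell(Z_k)\ge-\varepsilon_k.$$

Take $a_n=n\ell$, $V_k=Z_k+(\varepsilon_k+1/k)W$ and $w_k=1$. Then $a_n(V_k)\ge n/k$, and (a)–(c) hold.

*Case 2: $(\mu_n)$ is weak\* null.* For all $i$ and $k$, (5) gives

$$\liminf_n\ell_n(Z_k)=\liminf_n\ell_n(Z_i)\ge-\varepsilon_i.$$

Hence $\ell_n(Z_k)^-\to0$ for each $k$. Using this for finitely many $k$ and (5) for the others, we obtain $\sup_k\ell_n(Z_k)^-/(1+\|Z_k\|)\to0$. After passing to a subsequence in $n$,

$$\ell_n(Z_k)\ge-n^{-2}(1+\|Z_k\|)\qquad\forall n,k.\tag{13}$$

We now modify $(Z_k)$ so that, for some constant $b\ge1$ and weights as in (c),

$$\ell_n(Z_k)\ge-b\,w_k/n\qquad\forall n,k.\tag{14}$$

If $(Z_k)$ has a bounded subsequence, pass to it and take $w_k=1$. Otherwise $r_k=\|Z_k-Z_1\|\to\infty$, and we put $U_k=(Z_k-Z_1)/r_k$ for large $k$.

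If $(U_k)$ is not weakly null, there is a $\phi\in E^*$ with $\langle\phi,U_k\rangle\ge2$ along a subsequence. Far enough along it, $w_k:=\langle\phi,Z_k\rangle\ge1+\|Z_k\|$, and (14) follows from (13).

If $(U_k)$ is weakly null, choose $j_k$ with $r_{j_k}\ge k$ and $|\langle\mu_n,U_{j_k}\rangle|\le k^{-2}$ for all $n\le k$. The point $Z_k'=Z_1+kU_{j_k}$ is a convex combination of $Z_1$ and $Z_{j_k}$. So $(Z_k')$ is $Q$-bounded, and $\|Z_k'\|\to\infty$. Put $b_0=1+\|Z_1\|$. For $n\le k$, the choice of $j_k$ gives

$$\ell_n(Z_k')\ge-b_0n^{-2}-1/k.$$

For $n>k$, we apply (13) to $Z_1$ and $Z_{j_k}$ and obtain

$$\ell_n(Z_k')\ge-n^{-2}(b_0+k).$$

Both bounds are at least $-(b_0+1)/n$. Thus $(Z_k')$ satisfies (14) with $w_k=1$, and we use it in place of $(Z_k)$.

Finally, $\|n\mu_n\|\to\infty$. Uniform boundedness gives $W\in E$ and increasing indices $n_i$ with $0\le\langle n_i\mu_{n_i},W\rangle\to\infty$. By (12) and (14), $a_i=n_i\ell_{n_i}/b$ and $V_k=Z_k+W/k$ satisfy (a) and (b).

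**Step 2.** *After passing to a subsequence in $k$ and possibly enlarging the weights, there are continuous convex functions $\psi_m$ and numbers $\gamma_m\in(0,1]$ with*

$$1\le\sup_m\psi_m(V)<\infty\quad\forall V\in E,\qquad\psi_m(V_k)\le-\gamma_mw_k\quad\forall k\ge m.\tag{15}$$

Neither operation affects (a) or (b).

Suppose first that $(Z_k)$ is unbounded. We may assume the second alternative in (c). Indeed, if $w_k\equiv1$, uniform boundedness gives $\phi$ and a subsequence with $1\le\langle\phi,Z_k\rangle\to\infty$, and we take these numbers as new weights. Along a further subsequence, $w_k\ge4k$ and $\langle\phi,V_k\rangle\ge w_k/2$. Then $\psi_m=1-\phi/m$ and $\gamma_m=1/(4m)$ satisfy (15).

Suppose next that $(Z_k)$ is bounded, so that $w_k\equiv1$. By the Eberlein–Šmulian theorem, $(V_k)$ has a weak\* cluster point $\zeta\in E^{**}\setminus E$. Put $2d=\operatorname{dist}(\zeta,E)>0$. Let $(D_i)$ be dense in the closed linear span $E_0$ of the $V_k$, and choose unit vectors $\phi_i\in E^*$ with $\langle\phi_i,\zeta-D_i\rangle>d$. After passing to a subsequence,

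$$\langle\phi_i,V_k-D_i\rangle>d\qquad\forall i\le k.$$

Let $K_m=\operatorname{conv}\{V_k\mid k\ge m\}$ and $\Psi=\sup_m\operatorname{dist}(\cdot,K_m)$. This function is finite and 1-Lipschitz, and $\Psi(D_i)\ge d$ for all $i$. Hence $\Psi\ge d$ on $E_0$, and

$$\Psi(V)\ge\max\{\operatorname{dist}(V,E_0),\ d-\operatorname{dist}(V,E_0)\}\ge d/2\qquad\forall V\in E.$$

So $\psi_m=(4/d)\operatorname{dist}(\cdot,K_m)-1$ and $\gamma_m=1$ satisfy (15).

**Step 3.** By (9) and $Q$-boundedness, the numbers

$$r=\sup_kg(Z_k),\qquad c_q=\sup_k\langle q,-V_k\rangle^+\quad(q\in Q)$$

are finite. Fix $L>r+1$. By (b), we can choose $n_m\ge m$ such that

$$\gamma_ma_{n_m}(V_k)\ge L\psi_m(V_k)\tag{16}$$

for all $k<m$. Inequality (16) also holds for $k\ge m$, because then

$$\gamma_ma_{n_m}(V_k)\ge-\gamma_mw_k\ge\psi_m(V_k)\ge L\psi_m(V_k).$$

Define the lower semicontinuous convex function $f=f_1\vee f_2$ by

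$$f_1(Y)=\sup_m\big(L\psi_m(-Y)-\gamma_ma_{n_m}(-Y)\big),\qquad f_2(Y)=\sup_{q\in Q}\big(\langle q,Y\rangle-c_q-\|q\|^2\big).$$

By (16) and the choice of $c_q$, we have $f(-V_k)\le0$, so $f$ is proper. By (a) and (15), $f_1$ is finite on $M$, while $f_2(Y)\le\|Y\|^2/4$ everywhere. Moreover $f^*(q)\le c_q+\|q\|^2$ for $q\in Q$. Thus $f\in\Gamma(M,Q)$.

Since $\gamma_ma_{n_m}\le g$, (15) gives $f(-Z)+g(Z)\ge L$ for all $Z$. Therefore $f\square g(0)\ge L$. On the other hand,

$$f\square g(Z_k-V_k)\le f(-V_k)+g(Z_k)\le r,$$

and $Z_k-V_k\to0$. So the gap at $0$ is at least $L-r$, where $L$ is arbitrarily large. $\square$

## D Proof of Theorem 4.6

Write $X\succeq Y$ if $\mathbb E[(t-X)^+]\le\mathbb E[(t-Y)^+]$ for all $t\in\mathbb R$. This relation is transitive, follows from $X\ge Y$, and implies $\mathbb E[X]\ge\mathbb E[Y]$.

We use the known fact that a law-invariant $f\in\Gamma(L^p)$ on an atomless space is monotone in convex order [3]. That is, $f(X)\le f(Y)$ whenever $X\succeq Y$ and $\mathbb E[X]=\mathbb E[Y]$. In particular $f(\mathbb E[Y])\le f(Y)$, so $u\in\Gamma(\mathbb R)$ and

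$$f(Y)-\lambda\ge u(\mathbb E[Y])-\mathbb E[Y+\lambda].\tag{17}$$

**Part (i).** We apply the classical stop-loss comparison, see [17]. Let $X\succeq Y$. By continuity, there is a $c\in(-\infty,\infty]$ with $\mathbb E[X\wedge c]=\mathbb E[Y]$. For $t\le c$ we have $(t-X\wedge c)^+=(t-X)^+$. For $t>c$ we have

$$\mathbb E[(t-X\wedge c)^+]=t-\mathbb E[Y]\le\mathbb E[(t-Y)^+].$$

Hence $X\wedge c\succeq Y$ and $f(X\wedge c)\le f(Y)$. It follows that

$$f_{\mathcal P}(X)\le\inf_cf(X\wedge c)\le\inf_{X\succeq Y}f(Y)\le f_{\mathcal P}(X).\tag{18}$$

This proves (i), since $f_{\mathcal P,\Pi}(X)=\inf_\lambda(f_{\mathcal P}(X-\lambda\Pi)-\lambda)$.

**Part (ii).** Put $h=f_{\mathcal P,1}$. By (i), the right-hand side of (8) is $\sup_ah(X\vee a)$.

If $\inf u=-\infty$, then constant $Y$ in (1) show that $h(X)=-\infty$ for every $X$ which is bounded below. Both sides of (8) are then $-\infty$. Otherwise (17) gives $h(X)\ge\inf u-\mathbb E[X]$, so $\operatorname{cl}(h)$ is the lower semicontinuous envelope of $h$.

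The next argument is a variant of the automatic Fatou property [14]. Let $a=\operatorname{ess\,inf}X>-\infty$, let $\varepsilon>0$, and put $\eta=\int_a^{a+\varepsilon}\mathbb P[X\le s]\,ds>0$. For $t\le a+\varepsilon$ we have $\mathbb E[(t-X-\varepsilon)^+]=0$. For larger $t$,

$$\mathbb E[(t-X)^+]-\mathbb E[(t-X-\varepsilon)^+]=\int_{t-\varepsilon}^t\mathbb P[X\le s]\,ds\ge\eta.$$

Hence $X+\varepsilon\succeq X'$ whenever $\|X'-X\|_1\le\eta$. By (18), this implies $h(X')\ge h(X+\varepsilon)=h(X)-\varepsilon$. Thus $h$ is closed at $X$.

For general $X$, we have $X\vee a\downarrow X$ in $L^p$ as $a\to-\infty$. Since $\operatorname{cl}(h)$ is monotone and lower semicontinuous,

$$\operatorname{cl}(h)(X)=\sup_a\operatorname{cl}(h)(X\vee a)=\sup_ah(X\vee a).$$

**Part (iii).** In both cases $u$ is bounded below. We may assume that $r=\operatorname{cl}(h)(X)<\infty$. By (i), there are $X_n\to X$, $c_n$ and $\lambda_n$ with

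$$f(X_n\wedge c_n-\lambda_n)-\lambda_n\to r.$$

Put $m_n=\mathbb E[X_n\wedge c_n]-\lambda_n$. If $u$ is constant, then $\langle\mu,1\rangle=-1$ on $\operatorname{dom}f^*$. In that case $f$ is cash-invariant, and we may choose $\lambda_n$ such that $m_n=0$. By (17),

$$u(m_n)-\mathbb E[X_n\wedge c_n]\le r+o(1),\qquad\text{where }\ \mathbb E[X_n\wedge c_n]\le\mathbb E[X_n]\wedge c_n.$$

In both cases it follows that $(m_n)$ and $(\lambda_n)$ are bounded and that $(c_n)$ is bounded below. Along a subsequence, $\lambda_n\to\lambda\in\mathbb R$ and $c_n\to c\in(-\infty,\infty]$. Then $X_n\wedge c_n\to X\wedge c$ in $L^p$, so $f(X\wedge c-\lambda)-\lambda\le r$. This proves closedness and attainment.

Any other $u\in\Gamma(\mathbb R)$ is monotone and tends to $\infty$ at exactly one end. Put

$$T(X)=\begin{cases}\operatorname{ess\,inf}X,&\text{if }u\text{ is nonincreasing},\\2\mathbb E[X]-\operatorname{ess\,inf}X,&\text{if }u\text{ is nondecreasing}.\end{cases}$$

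Let $f(X)=u(T(X))-\mathbb E[X]$ if $X$ is bounded below, and $f(X)=\infty$ otherwise. The essential infimum is concave and upper semicontinuous, so $f\in\Gamma(L^p)$. Moreover, $f$ is law-invariant and $f(m)+m=u(m)$.

By (17) and the choice $Y=X-\lambda$ in (1), its hull equals $\inf u-\mathbb E[X]$ if $X$ is bounded below. It equals $\infty$ otherwise. By (ii), the closure equals $\inf u-\mathbb E[X]$ everywhere, so the hull is not closed. $\square$
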